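# Leave-One-Out Error of Randomized Learning Algorithms without a Common Seed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-one-out bounds for one run of a randomized learning algorithm assume that the algorithm can be rerun with the same seed, and that it is stable when this is done. We ask whether the error of that run can be estimated when only the distribution of the output is stable and every rerun uses a fresh seed. We define a leave-one-out estimate that aligns the reruns on unlabeled inputs. With stability $\beta$, $m$ training points, $n$ unlabeled inputs and $N$ leave-one-out reruns, its mean squared error is $O(\beta+1/m+1/n+1/\sqrt N)$, for any hypothesis class and any distribution. We then prove that each of the four terms is necessary. The classical rate $\beta+1/m$ thus survives the loss of the seed, at the price of unlabeled data and of squaring the number of reruns. Without unlabeled data, every estimate can fail even when $\beta=0$.

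**Keywords:** stability, randomized learning algorithms, leave-one-out error, unlabeled data, couplings, minimax bounds.

## 1. Introduction

If deleting a training point rarely changes a prediction, then the leave-one-out error is close to the generalization error (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). For a randomized algorithm one must also decide what happens to the seed when a point is deleted. Kearns and Ron (1999) draw a new seed in each fold. Elisseeff, Evgeniou and Pontil (2005) keep the original seed, and obtain a guarantee for the predictor that was actually trained. Recent leave-one-out bounds treat randomized methods in the same way (Feldman et al., 2026).

A common seed, however, belongs to an implementation. It may be inaccessible, and it may have no stabilizing effect: when random numbers are consumed one example at a time, a deletion can be about as disruptive as reseeding (Nikolaou, 2026). The *goal of this paper* is to determine how well the error of one run can be estimated when only the law of the output is stable. We construct an estimate that needs no access to seeds, and show that it is minimax optimal up to a universal constant.

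Stability of the output law has been considered before. Kim and Barber (2021, Appendix E) discuss a definition with coupled seeds in their study of tests for stability. Raginsky et al. (2016) and Zhu et al. (2023) use Wasserstein distances to bound the generalization gap on average over runs, which does not tell us how good a given run is. Disagreement on unlabeled data has also been used to assess classifiers (Madani et al., 2004), and it predicts test error under a calibration assumption (Jiang et al., 2022). We assume no calibration. We know of no earlier estimate for a single run that is guaranteed under hypothesis stability of the output law alone.

Section 2 recalls the result for a common seed. Section 3 defines the new estimate and bounds its error (Theorem 6). Section 4 proves the lower bounds and gives the minimax rate (Theorem 8).

## 2. Stability and Leave-One-Out Error with a Common Seed

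### 2.1 Basic Notation

The training set $\mathcal D=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, is drawn i.i.d. from a distribution $\mathbb P$ on $\mathcal X\times[-1,1]$. We write $\mathcal D^{\setminus i}$ for $\mathcal D$ with position $i$ left empty. An algorithm maps a training set $\mathcal S$ and an independent seed $\mathbf r\sim\mathbb P_{\mathbf r}$ to a predictor $f_{\mathcal S,\mathbf r}:\mathcal X\to[-1,1]$, which we call a *run* on $\mathcal S$. It need not be symmetric. All maps are assumed jointly measurable, and $z=(x,y)$ denotes a draw from $\mathbb P$ independent of everything else.

The generalization error is
$$R_{gen}[f]=\mathbf E_z\left[\frac{1-yf(x)}2\right].$$
In binary classification, where labels and predictions are $\pm1$, this is the probability of error. Other losses are treated in Section 3.4.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $e_k$ for the coordinate vectors. For a random element $X$ of a Hilbert space, $\|X\|_2=(\mathbf E\|X\|^2)^{1/2}$.

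### 2.2 Hypothesis Stability

We state the definition and the bound of Elisseeff et al. (2005) for binary classification.

**Definition 1 (Hypothesis Stability with a Common Seed)** *An algorithm has hypothesis stability $\beta$ with a common seed if, for every $i$,*
$$\Pr\left[f_{\mathcal D,\mathbf r}(x)\ne f_{\mathcal D^{\setminus i},\mathbf r}(x)\right]\le\beta .$$

Let $R_{loo}$ be the fraction of indices $i$ for which $f_{\mathcal D^{\setminus i},\mathbf r}(x_i)\neq y_i$. Their Lemma 8, averaged over $\mathbf r$, gives the following.

**Theorem 2** *Under Definition 1,*
$$\mathbf E\left[(R_{loo}-R_{gen}[f_{\mathcal D,\mathbf r}])^2\right]\le \frac2m+12\beta .$$

## 3. Stability and Leave-One-Out Error without a Common Seed

### 3.1 Informal Reasoning

The usual estimates do not work with fresh seeds.

**Example 1 (One coin)** Let the input distribution have no atoms and let all labels be $+1$. The algorithm reproduces the training labels, and elsewhere predicts a constant sign chosen by a fair coin. Its empirical error is $0$, and its leave-one-out error with fresh seeds is close to $1/2$. Its generalization error is $0$ or $1$ with equal probability.

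Here one unlabeled input would tell us which reruns resemble the original run. In general there may be exponentially many different outputs, and no rerun will be close to the original. We avoid matching runs by using three observations.

- The error is affine in $f$. To control a linear estimate in mean square, we need only the second moments $\mathbf E_{\mathbf r}[f_{\mathcal S,\mathbf r}(x)f_{\mathcal S,\mathbf r}(x')]$.
- On a finite set of inputs, second moments define a canonical feature vector for each input. It does not depend on how seeds are matched, and it moves little whenever *some* good matching exists.
- The correlation of this feature vector with the label has two leave-one-out estimates. One uses the training set. The other uses the unknown labels of the unlabeled inputs. We equate them and solve for those labels.

### 3.2 Hypothesis Stability in Law

**Definition 3 (Hypothesis Stability in Law)** *An algorithm has hypothesis stability $\beta$ in law under $\mathbb P$ if, for every $i$, there is a joint distribution of $(\mathbf r,\mathbf r')$ given $\mathcal D$, with both conditional marginals equal to $\mathbb P_{\mathbf r}$, such that*
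$$\tfrac14\,\mathbf E\left[\big(f_{\mathcal D,\mathbf r}(x)-f_{\mathcal D^{\setminus i},\mathbf r'}(x)\big)^2\right]\le\beta .$$

For classifiers the left side is the probability of disagreement, so Definition 1 is the case $\mathbf r'=\mathbf r$. The coupling may depend on $i$, on all of $\mathcal D$ and on $\mathbb P$. It is not known to us.

**Example 2 (Subsampling)** Train any classifier on $p<m$ of the available points, chosen uniformly without replacement. The stability in law is at most $p/m$, however the subsample is generated from the seed. To see this, keep the subsample if it avoids $z_i$ and redraw it otherwise.

Definition 3 cannot be reduced to Definition 1 by choosing a better implementation, even one that knows $\mathbb P$. The next example uses the correlations of Popescu and Rohrlich (1994).

**Example 3 (No seed is stable)** Let inputs be uniform on $\{1,\dots,m\}\times\mathbb F_2^m$, with independent fair labels. Set $b_j=1$ if position $j$ is present and $y_j=1$, and $b_j=0$ otherwise. Draw a matrix $C$ over $\mathbb F_2$ uniformly, subject to $C_{jj}=0$ and $C_{jk}+C_{kj}=b_jb_k$ for $j\ne k$. Predict $f(j,w)=(-1)^{(Cw)_j}$. Deleting $z_i$ can be compensated by translating row $i$ alone, so the stability in law is at most $1/(2m)$.

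Now take any implementation with these output laws. Let $p_{jk}$ be the probability that flipping $y_k$, with the seed fixed, changes row $j$. The product $b_jb_k$ is not the sum of a function of $b_j$ and a function of $b_k$. Considering the four values of $(y_j,y_k)$ therefore gives $p_{jk}+p_{kj}\ge1/2$. Hence, for some $k$, flipping $y_k$ changes the prediction at $x$ with probability at least $(m-1)/(8m)$. The two training sets have the same distribution and share $\mathcal D^{\setminus k}$, so Definition 1 requires $\beta\ge(m-1)/(16m)$.

### 3.3 The Aligned Leave-One-Out Error

Let $V$ be a real matrix with $p$ columns and let $K=V^\top V$. Define
$$H_V(s)=K(K+sI)^{-1},\qquad s>0 .$$
The vector $H_V(s)a$ is the kernel ridge regression fit to responses $a\in\mathbb R^p$ with penalty $s$. We regard the whole path $H_Va:s\mapsto H_V(s)a$ as an element of $L^2((0,\infty);\mathbb R^p)$, with Lebesgue measure and norm $\|\cdot\|$. These paths provide our feature vectors.

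**Lemma 4** *Let $V,W$ be $T\times p$ matrices and let $a\in\mathbb R^p$.*

*(a)* $\|H_Va\|=|Va|$.

*(b)* $\sum_{k=1}^p\|(H_V-H_W)e_k\|^2\le4\|V-W\|_F^2$.

*(c) If the rows of $\sqrt T\,V$ are i.i.d. random vectors in $[-1,1]^p$, then* $\mathbf E\|H_Va-\mathbf E H_Va\|^2\le p|a|^2/T$.

The matrix $K^{1/2}$ also has properties (a) and (b), the latter by an inequality of Araki and Yamagami (1981), which motivated the construction. We use the ridge path because it also gives (c) directly.

We need a leave-one-out bound for vectors as well. Its proof is the standard covariance argument; see Kale et al. (2011) and Feldman and Vondrák (2018) for related scalar bounds.

**Lemma 5** *Let $z_1,\dots,z_q,z$ be i.i.d. and independent of $\omega$. Let $g,g_1,\dots,g_q$ be functions with values in the unit ball of a separable Hilbert space, determined by $(\omega,z_1,\dots,z_q)$. Suppose that, for every $i$, $g_i$ does not depend on $z_i$ and $\|g(z)-g_i(z)\|_2\le\varepsilon$. Then*
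$$\Big\|\frac1q\sum_{i=1}^qg_i(z_i)-\mathbf E_zg(z)\Big\|_2\le\frac1{\sqrt q}+3\varepsilon .$$

Both lemmas are proved in Appendix A.

We now define the estimate. We are given $\mathcal D$, a run $f$ on $\mathcal D$, and an independent i.i.d. sample $\mathcal U=(u_1,\dots,u_n)$ from the input distribution, with $n\ge1$. Fix integers $1\le q\le m$ and $T\ge1$. All reruns use independent seeds.

1. Set $f_1=f$ and make further runs $f_2,\dots,f_T$ on $\mathcal D$. Let $V$ be the $T\times n$ matrix with entries $f_t(u_k)/\sqrt T$.
2. For each $i\le q$, make $T$ runs on $\mathcal D^{\setminus i}$. Let $V_i$ be the $T\times(n+1)$ matrix of their predictions at $u_1,\dots,u_n,x_i$, divided by $\sqrt T$.
3. Let $\Pi$ delete the last coordinate of a vector, and compute
$$\hat\theta=\frac1q\sum_{i=1}^qy_i\,\Pi H_{V_i}e_{n+1},\qquad \hat y\in\operatorname*{argmin}_{a\in[-1,1]^n}\Big\|\frac1nH_Va-\hat\theta\Big\|,\tag{1}$$
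taking the minimizer of least norm.

The *aligned leave-one-out error* is the error on $\mathcal U$ with the soft labels $\hat y$:
$$R_{al}[f]=\frac1n\sum_{k=1}^n\frac{1-\hat y_kf(u_k)}2 .$$

Problem (1) is a convex quadratic program. After the Gram matrices are diagonalized, its coefficients reduce to the elementary integrals $\int_0^\infty\lambda\lambda'(\lambda+s)^{-1}(\lambda'+s)^{-1}ds$.

**Theorem 6** *If the algorithm has hypothesis stability $\beta$ in law, then*
$$\big\|R_{al}[f]-R_{gen}[f]\big\|_2\le6\sqrt\beta+\frac1{\sqrt q}+\frac9{2\sqrt n}+\frac1{2\sqrt T}.\tag{2}$$
*Consequently, with probability at least $1-\delta$ over the samples and all runs, $|R_{al}[f]-R_{gen}[f]|$ is at most $\delta^{-1/2}$ times the right side.*

The proof is in Appendix B. Taking $q=n=T=m$ recovers the rate of Theorem 2 under the weaker Definition 3. For Example 3 it gives mean squared error $O(1/m)$, whereas the bound of Theorem 2 stays above a constant for every implementation.

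### 3.4 Other Loss Functions

**Corollary 7** *Let $\varepsilon^2=\beta+1/q+1/n+1/T$. With the same samples and reruns, the expected loss of $f$ can be estimated with the following mean squared errors, where the constants are universal.*

*(i) $O(\varepsilon^2)$ for classification with any finite number of classes, if the couplings in Definition 3 give disagreement probability at most $\beta$.*

*(ii) $O(B^2\varepsilon^2+M^2/m)$ for a loss $\ell(f(x),y)\in[0,M]$ that is $B$-Lipschitz in its first argument, if the couplings give $\mathbf E|f_{\mathcal D,\mathbf r}(x)-f_{\mathcal D^{\setminus i},\mathbf r'}(x)|\le\beta$.*

*(iii) $O(\varepsilon^2)$ for the square loss, under Definition 3.*

**Proof** In (i) and (ii) we attach an independent mark to every labeled and unlabeled input. The algorithm ignores the marks when training.

For (i), the mark is a uniformly random map $\chi$ from classes to signs. Apply Theorem 6 with prediction $\chi(f(x))$ and label $\chi(y)$. Both the error and the disagreement probability are exactly halved.

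For (ii), the mark $v$ is uniform on $[-1,1]$. Writing $\ell'$ for the almost everywhere derivative in the first argument,
$$\ell(a,y)=\tfrac12\big(\ell(-1,y)+\ell(1,y)\big)+\mathbf E_v\left[\operatorname{sign}(a-v)\,\ell'(v,y)\right].$$
Estimate the mean of the first term on $\mathcal D$. For the second, apply Theorem 6 with prediction $\operatorname{sign}(f(x)-v)$ and label $\ell'(v,y)/B$. The stability in law is at most $\beta/2$.

For (iii), estimate $\mathbf E_zf(x)^2$ on $\mathcal U$, $\mathbf Ey^2$ on $\mathcal D$, and $\mathbf E_z[yf(x)]$ by Theorem 6. ■

## 4. Optimality of the Aligned Leave-One-Out Error

An *$(n,N)$-estimate* is a possibly randomized procedure that receives $\mathcal D$, the run $f$, and $n$ unlabeled inputs. It may adaptively request $N$ independent runs, each on $\mathcal D$ or on some $\mathcal D^{\setminus i}$. It sees every predictor as an entire function.

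All lower bounds below are for binary classification. In each proof we choose the problem at random and bound the average squared error, which is at most the worst one. In Propositions 4.1 and 4.2 the algorithm is fixed, so reruns carry no information about $\mathbb P$ beyond $\mathcal D$. Those two bounds hold even if the algorithm and the seed of $f$ are known.

### 4.1 Labeled and Unlabeled Data

We begin with the two terms already present in Theorem 2. The second uses parities, as in the inestimability results of Gastpar et al. (2024).

**Proposition 4.1** *Let $\beta\in[0,1]$. There is an algorithm with stability $0$ for which every estimate has worst-case mean squared error at least $1/(6(m+2))$. There is also one with stability $\beta$ for which this error is at least $\beta/32$.*

**Proof** For the first claim, take a single input and $f\equiv1$. Let the probability of the label $-1$ be uniform on $[0,1]$. Its expected posterior variance is $1/(6(m+2))$.

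For the second, let $x$ be uniform on $\mathbb F_2^{m+1}$ and let $y=(-1)^{\langle w,x\rangle}$, where $w$ is chosen uniformly. With probability $\beta$ the algorithm returns the first parity consistent with its training set, if there is one. Otherwise it returns the constant $1$. It satisfies Definition 1, and hence Definition 3.

The training inputs are linearly dependent with probability at most $\sum_{j<m}2^{j-m-1}<1/2$. Suppose they are independent and the algorithm chooses to fit a parity. Given $(\mathcal D,\mathcal U,\mathbf r)$, the vector $w$ is then uniform on two values, so $R_{gen}[f]$ is uniform on $\{0,1/2\}$. Its conditional variance is $1/16$ on an event of probability at least $\beta/2$. ■

The next construction adapts the geometric secret sharing scheme of Blakley (1979). A test input and the training set together reveal a sign that the training set alone does not.

**Proposition 4.2 (Unlabeled data are necessary)** *For every $m\ge1$ and $n\ge0$ there are an algorithm and a family of distributions, under each of which the stability in law is $0$, such that every estimate using $n$ unlabeled inputs has worst-case mean squared error at least $1/(16(n+1))$.*

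**Proof** Let $L=2(n+1)$. Choose independent standard Gaussian vectors $w_{l,k}\in\mathbb R^{k+1}$ for $1\le l\le L$ and $0\le k\le m$. They define a distribution as follows. Draw a uniform *block* $l$ and independent standard Gaussian vectors $a^k\in\mathbb R^{k+1}$, and set
$$x=\Big(l,\ \big(a^k,\langle w_{l,k},a^k\rangle\big)_{k=0}^m\Big),\qquad y=1 .$$

Suppose a training set $\mathcal S$ has exactly $k$ points in block $l$. Let $a_1,\dots,a_k$ be their vectors in $\mathbb R^{k+1}$, in order, and put
$$\sigma_l(\mathcal S)=\operatorname{sign}\det(a_1,\dots,a_k,w_{l,k}),$$
with $\operatorname{sign}0=1$. The seed is a uniform vector $\mathbf r\in\{-1,1\}^L$. An input $x$ in block $l$ supplies a $(k+1)$-st linear equation for $w_{l,k}$. The predictor solves the system and returns $\mathbf r_l\sigma_l(\mathcal S)$. If the system is singular, which has probability zero for a fresh input, it returns $1$.

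Fix the vectors $w_{l,k}$ and set $\mathbf r'_l=\mathbf r_l\,\sigma_l(\mathcal D)\,\sigma_l(\mathcal D^{\setminus i})$. Given $\mathcal D$, this seed is uniform, and $f_{\mathcal D^{\setminus i},\mathbf r'}(x)=f_{\mathcal D,\mathbf r}(x)$ almost surely. The stability in law is therefore $0$. Moreover,
$$R_{gen}[f]=\frac1L\sum_{l=1}^L\frac{1-\mathbf r_l\sigma_l(\mathcal D)}2 .$$

Given $(\mathcal D,\mathcal U,\mathbf r)$, the unknown vectors of different blocks are independent. If block $l$ contains no point of $\mathcal U$, the relevant $w_{l,k}$ has been observed only through its inner products with $a_1,\dots,a_k$. Its component orthogonal to them is still standard Gaussian, so $\sigma_l(\mathcal D)$ is a fair sign. There are at least $L-n$ such blocks. The conditional variance of $R_{gen}[f]$ is thus at least $(L-n)/(4L^2)\ge1/(16(n+1))$. ■

### 4.2 The Number of Reruns

Here the algorithm is a black box, and the input distribution may be known.

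**Proposition 4.3** *For every $m\ge1$, $n,N\ge0$ and $\beta>0$, there is a finite input space on which every $(n,N)$-estimate has mean squared error at least $1/(1000\sqrt{N+1})$ for some distribution with uniform inputs and some algorithm with stability at most $\beta$.*

**Proof** Let $L=\lceil4\sqrt{N+1}\rceil$ and $\mathcal X=\{1,\dots,J\}$, with $J\ge1/\beta$ large. Choose $\tau$ and $G(1),\dots,G(J)$ independently and uniformly from $\{-1,1\}^L$. Inputs are uniform, and
$$\Pr[y=1\mid x]=\frac12+\frac14\sin\frac{\langle\tau,G(x)\rangle}{\sqrt L}.$$
The seed $\mathbf r$ is uniform on $\{1,\dots,L\}$. The algorithm predicts $1$ at its training inputs and $G_{\mathbf r}(x)$ elsewhere. It satisfies Definition 1 with parameter $1/J$.

Given $\tau$, the quantities $\mathbf E[y\mid x]\,G_l(x)$ are i.i.d. over $x\in\mathcal X$, with mean $\kappa\tau_l$, where
$$\kappa=\tfrac12\sin(L^{-1/2})\cos^{L-1}(L^{-1/2})\ge\frac1{5\sqrt L}.$$
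The inequality uses $\sin u\ge0.9u$ on $[0,1/2]$ and $(1-\frac1{2L})^{L-1}\ge\frac12$. Since $f$ differs from $G_{\mathbf r}$ at no more than $m$ inputs,
$$\|R_{gen}[f]-R^*\|_2\to0\quad\text{as }J\to\infty,\qquad R^*=\tfrac12(1-\kappa\tau_{\mathbf r}).\tag{3}$$

Condition on the training inputs being distinct, an event whose probability tends to one. Reveal $\mathcal D$, $\mathcal U$, the seeds of $f$ and of all $N$ reruns, and all of $(\tau,G)$ except $\tau_{\mathbf r}$ and the $m$ bits $G_{\mathbf r}(x_i)$. The revealed information is independent of $\tau_{\mathbf r}$, because each $y_i$ depends on the hidden variables only through the fair sign $\tau_{\mathbf r}G_{\mathbf r}(x_i)$.

Let $p_i^\pm$ be the likelihood of $y_i$ when this sign is $\pm1$. Then $p_i^\pm\ge1/4$ and $|p_i^+-p_i^-|\le1/(2\sqrt L)$. Given the revealed information and $\tau_{\mathbf r}$, the hidden bits are independent with means $\tau_{\mathbf r}c_i$, where
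$$c_i=\frac{p_i^+-p_i^-}{p_i^++p_i^-},\qquad |c_i|\le L^{-1/2}\le\frac12 .$$
The Kullback–Leibler divergence between the two laws of one bit is $c_i\log\frac{1+c_i}{1-c_i}\le3c_i^2\le3/L$.

A rerun exposes at most one hidden bit, and does so only if its seed equals $\mathbf r$. The expected number of such reruns is $N/L$, however the requests are chosen. By the chain rule, the divergence between the laws of all observations under $\tau_{\mathbf r}=1$ and $\tau_{\mathbf r}=-1$ is at most $3N/L^2\le3/16$. By Pinsker's inequality these laws share mass at least $2/3$.

The two values of $R^*$ are $\kappa$ apart. Every estimate of $R^*$ therefore has conditional mean squared error at least
$$\frac23\Big(\frac\kappa2\Big)^2\ge\frac1{150L}\ge\frac1{750\sqrt{N+1}} .$$
This bound is uniform in $J$ and in the estimate. The claim follows from (3) by taking $J$ large enough. ■

### 4.3 The Minimax Rate

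**Theorem 8** *There are universal constants $c,C>0$ with the following property. For $m\ge1$, $n,N\ge0$ and $\beta\in(0,1]$, let*
$$\mathcal E=\beta+\frac1m+\frac1{n+1}+\frac1{\sqrt{N+1}} .$$
*On every input space, one $(n,N)$-estimate has mean squared error at most $C\mathcal E$ for all algorithms and distributions with hypothesis stability $\beta$ in law. On some input space, every $(n,N)$-estimate has mean squared error at least $c\,\mathcal E$ for some such algorithm and distribution.*

**Proof** If $n=0$ or $N<3$, return $1/2$. Otherwise apply Theorem 6 with $T=\lfloor\sqrt{N+1}\rfloor$ and $q=\min(m,T-1)$. This uses $(q+1)T-1\le N$ reruns, and $T-1\ge\sqrt{N+1}/3$. For the lower bound, use the construction in Propositions 4.1–4.3 that corresponds to the largest term of $\mathcal E$. ■

We make three comments on this result.

- The optimal estimate does not use the value of $\beta$ or the couplings.
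- The term $1/n$ is the rate of a *labeled* test set of size $n$. Given enough reruns, the test labels can be dispensed with as long as $n\le\min(m,1/\beta)$.
- Suppose the target mean squared error $\alpha$ exceeds a large constant times $\beta+1/m$. With a stable common seed, Lemma 5 shows that $O(1/\alpha)$ reruns suffice. With fresh seeds and $n$ at least a large constant times $1/\alpha$, the number needed is of order $1/\alpha^2$. The algorithm in Proposition 4.3 has a stable seed, so this cost comes from being unable to set it.

## 5. Conclusions

We showed that the error of one run of a randomized algorithm can be estimated at the classical leave-one-out rate when only the output law is stable. We also determined, up to constants, how many unlabeled inputs and leave-one-out reruns this takes.

The lower bound on reruns concerns training sets of sizes $m$ and $m-1$, the only sizes constrained by Definition 3. If an algorithm is also stable at smaller sizes, deleting several points at once may save computation, and the optimal trade-off is open. We have not optimized the constants or tested the estimate experimentally.

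## Appendix A. Proofs of Lemmas 4 and 5

**Proof of Lemma 4** For an eigenvalue $\lambda\ge0$ of $K=V^\top V$ we have $\int_0^\infty\lambda^2(\lambda+s)^{-2}ds=\lambda$. Hence $\|H_Va\|^2=a^\top Ka$, which is (a).

For (b), let $K'=W^\top W$ and $\Delta=V-W$, so that $K-K'=\Delta^\top V+W^\top\Delta$. Since $H_V(s)=I-s(K+sI)^{-1}$,
$$H_V(s)-H_W(s)=s(K'+sI)^{-1}(\Delta^\top V+W^\top\Delta)(K+sI)^{-1}.$$
Both $s(K+sI)^{-1}$ and $s(K'+sI)^{-1}$ have operator norm at most one. Therefore
$$\|H_V(s)-H_W(s)\|_F\le\|\Delta^\top V(K+sI)^{-1}\|_F+\|(K'+sI)^{-1}W^\top\Delta\|_F .\tag{4}$$
By the singular value decomposition, $\int_0^\infty V(K+sI)^{-2}V^\top ds$ is the orthogonal projection onto the range of $V$. The square of the first term on the right of (4) thus integrates to at most $\|\Delta\|_F^2$. The same argument applies to the second term, and the triangle inequality in $L^2(ds)$ gives (b).

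For (c), let $\xi$ be distributed as a row of $\sqrt T\,V$, and put
$$\bar K=\mathbf E\xi\xi^\top,\qquad \bar H(s)=\bar K(\bar K+sI)^{-1},\qquad w_s=(\bar K+sI)^{-1}a .$$
Then $(H_V(s)-\bar H(s))a=s(K+sI)^{-1}(K-\bar K)w_s$. The vector $w_s$ is deterministic, and $K$ is an average of $T$ independent copies of $\xi\xi^\top$. Hence
$$\mathbf E|(H_V(s)-\bar H(s))a|^2\le\mathbf E|(K-\bar K)w_s|^2\le\frac1T\mathbf E\big[|\xi|^2\langle\xi,w_s\rangle^2\big]\le\frac pT\,w_s^\top\bar Kw_s .$$
Diagonalizing $\bar K$ gives $\int_0^\infty w_s^\top\bar Kw_s\,ds\le|a|^2$. Thus $\mathbf E\|H_Va-\bar Ha\|^2\le p|a|^2/T$. Replacing $\bar Ha$ by the mean of $H_Va$ can only decrease the left side. ■

**Proof of Lemma 5** Let $\mathbf E_i$ integrate over $z_i$ alone. These operators are commuting orthogonal projections on the space of square integrable random vectors. Put
$$\psi_i=g_i(z_i)-\mathbf E_zg_i(z)=(I-\mathbf E_i)g_i(z_i).$$
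Then $\|\psi_i\|_2\le1$ and $\mathbf E_i\psi_i=0$. For $i\ne j$ it follows that
$$\mathbf E\langle\psi_i,\psi_j\rangle=\mathbf E\big\langle(I-\mathbf E_j)\psi_i,\ (I-\mathbf E_i)\psi_j\big\rangle .$$
Since $g_i$ does not depend on $z_i$, we may rename its argument $z$. Since $g_j(z)$ does not depend on $z_j$, we obtain
$$\|(I-\mathbf E_j)\psi_i\|_2\le\|(I-\mathbf E_j)g_i(z)\|_2=\|(I-\mathbf E_j)(g_i(z)-g_j(z))\|_2\le2\varepsilon .$$
Consequently $\|q^{-1}\sum_i\psi_i\|_2^2\le1/q+4\varepsilon^2$. Jensen's inequality gives $\|\mathbf E_zg_i(z)-\mathbf E_zg(z)\|_2\le\varepsilon$, and the triangle inequality completes the proof. ■

## Appendix B. Proof of Theorem 6

For the analysis, give the unlabeled inputs hidden labels $y'=(y'_1,\dots,y'_n)$. The pairs $(u_k,y'_k)$ are then i.i.d. from $\mathbb P$ and independent of $\mathcal D$ and of all seeds. We first show that $\hat\theta$ is close to $H_Vy'/n$.

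For a training set $\mathcal S$, let $V(\mathcal S,\mathcal U,x)$ be the $T\times(n+1)$ matrix of predictions of $T$ independent runs on $\mathcal S$ at $u_1,\dots,u_n,x$, divided by $\sqrt T$. Its columns have norm at most one. Averaging over the $T$ seeds, define
$$\phi_{\mathcal S,\mathcal U}(x)=\mathbf E_{\rm seeds}\left[\Pi H_{V(\mathcal S,\mathcal U,x)}e_{n+1}\right].$$
Define $V(\mathcal S,\mathcal U^{\setminus k},x)$ and $\phi_{\mathcal S,\mathcal U^{\setminus k}}(x)$ in the same way, with column $k$ set to zero. By Lemma 4(a), all these paths have norm at most one, both before and after averaging. Put
$$\theta=\mathbf E_z\big[y\,\phi_{\mathcal D,\mathcal U}(x)\big],\qquad
\theta_1=\frac1q\sum_{i=1}^qy_i\,\phi_{\mathcal D^{\setminus i},\mathcal U}(x_i),\qquad
\theta_2=\frac1n\sum_{k=1}^ny'_k\,\phi_{\mathcal D,\mathcal U^{\setminus k}}(u_k).$$
We will repeatedly use the fact that permuting the columns of a matrix $W$ permutes the rows and columns of $H_W(s)$ in the same way.

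*Step 1: the reruns.* Given $(\mathcal D,\mathcal U)$, the $q$ summands of $\hat\theta$ are independent and have norm at most one. Their average has mean $\theta_1$, so
$$\|\hat\theta-\theta_1\|_2\le1/\sqrt q.\tag{5}$$

*Step 2: deleting a training point.* Fix $i\le q$. Given $\mathcal D$, draw $T$ independent pairs of seeds from the coupling in Definition 3, independently of $(\mathcal U,z)$. Use them to form $W=V(\mathcal D,\mathcal U,x)$ and $W'=V(\mathcal D^{\setminus i},\mathcal U,x)$. Then $\mathbf E\|W-W'\|_F^2\le4(n+1)\beta$. The inputs $u_1,\dots,u_n,x$ are i.i.d. and independent of the runs, so Lemma 4(b) gives
$$\mathbf E\|(H_W-H_{W'})e_{n+1}\|^2=\frac1{n+1}\sum_{k=1}^{n+1}\mathbf E\|(H_W-H_{W'})e_k\|^2\le16\beta .$$
By Jensen's inequality,
$$\|\phi_{\mathcal D,\mathcal U}(x)-\phi_{\mathcal D^{\setminus i},\mathcal U}(x)\|_2\le4\sqrt\beta .$$
The coupling may depend on $z_i$, but $\phi_{\mathcal D^{\setminus i},\mathcal U}$ does not. We may therefore apply Lemma 5 with $g(z)=y\phi_{\mathcal D,\mathcal U}(x)$, $g_i(z)=y\phi_{\mathcal D^{\setminus i},\mathcal U}(x)$ and $\omega=(\mathcal U,z_{q+1},\dots,z_m)$. This yields
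$$\|\theta_1-\theta\|_2\le1/\sqrt q+12\sqrt\beta.\tag{6}$$

*Step 3: deleting an unlabeled point.* Fix $k\le n$. Let $W=V(\mathcal D,\mathcal U,x)$, and now let $W'$ be $W$ with column $k$ set to zero. Then $\|W-W'\|_F\le1$. The $n$ inputs other than $u_k$, including $x$, are i.i.d. given the runs and $u_k$. Hence Lemma 4(b) gives $\mathbf E\|(H_W-H_{W'})e_{n+1}\|^2\le4/n$, and
$$\|\phi_{\mathcal D,\mathcal U}(x)-\phi_{\mathcal D,\mathcal U^{\setminus k}}(x)\|_2\le2/\sqrt n .$$
Apply Lemma 5 to the sample $(u_k,y'_k)_{k\le n}$, with the same $g$, with $g_k(z)=y\phi_{\mathcal D,\mathcal U^{\setminus k}}(x)$ and with $\omega=\mathcal D$. We get
$$\|\theta_2-\theta\|_2\le7/\sqrt n.\tag{7}$$

*Step 4: identifying $\theta_2$.* When formed from the runs $f_1,\dots,f_T$, the matrix $V(\mathcal D,\mathcal U^{\setminus k},u_k)$ is obtained from $V$ by appending a zero column and exchanging it with column $k$. The path whose mean is $\phi_{\mathcal D,\mathcal U^{\setminus k}}(u_k)$ is therefore $H_Ve_k$ with its $k$-th coordinate set to zero. Writing $\operatorname{diag}H_V$ for the diagonal part of $H_V$, we conclude that
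$$\theta_2=\frac1n\mathbf E_{\rm seeds}\big[(H_V-\operatorname{diag}H_V)y'\big].$$
By Lemma 4(a), $\|(\operatorname{diag}H_V)y'\|^2\le\sum_k\|H_Ve_k\|^2\le n$. Given $(\mathcal D,\mathcal U,y')$, the rows of $V$ are i.i.d., so Lemma 4(c) gives $\|H_Vy'-\mathbf E_{\rm seeds}H_Vy'\|_2\le n/\sqrt T$. Thus
$$\|\theta_2-H_Vy'/n\|_2\le1/\sqrt n+1/\sqrt T.\tag{8}$$
Adding (5)–(8),
$$\Big\|\hat\theta-\frac1nH_Vy'\Big\|_2\le12\sqrt\beta+\frac2{\sqrt q}+\frac8{\sqrt n}+\frac1{\sqrt T}.\tag{9}$$

*Step 5: from paths to errors.* By (1), $H_V\hat y/n$ is the projection of $\hat\theta$ onto the compact convex set $\{H_Va/n:a\in[-1,1]^n\}$. This set contains $H_Vy'/n$. Projection onto a convex set is nonexpansive, so Lemma 4(a) gives
$$\frac1n|V(\hat y-y')|\le\Big\|\hat\theta-\frac1nH_Vy'\Big\|.\tag{10}$$
Let $R_{test}[f]=\frac1n\sum_k(1-y'_kf(u_k))/2$ be the error measured with the hidden labels. The square of the left side of (10) equals
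$$\frac4T\sum_{t=1}^T\big(R_{al}[f_t]-R_{test}[f_t]\big)^2 .$$
Given the samples and the runs on the sets $\mathcal D^{\setminus i}$, the runs $f_1,\dots,f_T$ are i.i.d. The vector $\hat y$ depends on them only through $V^\top V$, which is symmetric in the runs. All $T$ terms therefore have the same expectation, and $\|R_{al}[f]-R_{test}[f]\|_2$ is at most half the right side of (9).

Finally, given $f$, $R_{test}[f]$ is an average of $n$ independent variables in $[0,1]$ with mean $R_{gen}[f]$. Hence $\|R_{test}[f]-R_{gen}[f]\|_2\le1/(2\sqrt n)$, and (2) follows. The probability bound is Markov's inequality applied to the squared error. ■
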